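# Non-cyclic infinite products of discontinuous operators in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Salinas proved the strong convergence of cyclic products of possibly discontinuous operators which approximate, with summable errors, finitely many norm-one projections on a uniformly convex space. Among the orders that use each index infinitely often, we determine those for which their theorem holds in every such space. They are exactly the orders that are eventually periodic once immediate repetitions are deleted. We also extend the theorem to all quasi-periodic orders in $L^p$, $1<p<\infty$, and in its closed subspaces when $p\notin\{4,6,\dots\}$.

## 1. Introduction

Projection methods look for a common point of several sets by treating one set at a time. For orthogonal projections onto subspaces of a Hilbert space, J. von Neumann [15] and I. Halperin [12] established strong convergence in the cyclic order. E. Pustylnik and S. Reich [18] showed that the projections may be replaced by discontinuous approximations.

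S. Reich and Z. Salinas [19, Theorem 4.1] carried this result over to Banach spaces. Let $P_1,\dots,P_m$ be norm-one projections of a uniformly convex space $E$ onto subspaces $S_1,\dots,S_m$. Let $A_n^{(k)}:E\to E$ be arbitrary maps such that

$$\|A_n^{(k)}x-P_kx\|\le\gamma_n\|x\|\quad(x\in E),\qquad \sum_{n=1}^\infty\gamma_n<\infty. \tag{1.1}$$

Then $\big(\prod_{j=1}^nA_j^{(m)}\cdots A_j^{(1)}\big)x$ converges strongly to a point of $S:=S_1\cap\dots\cap S_m$ for each $x\in E$.

In Hilbert space the cyclic order is far from necessary. M. Sakai [21] proved strong convergence for quasi-periodic orders, and further results appear in [5, 9, 14, 22]. Arbitrary orders give weak convergence [1], but not always strong convergence [13, 17]. In Banach spaces, powers of a fixed product or average are studied in [2, 3, 6], and weak convergence for arbitrary orders in smooth reflexive spaces is studied in [8]. I. Oppenheim [16] obtained uniform convergence of quasi-periodic products under angle and consistency conditions. We impose no condition on the relative position of the projections.

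We improve the Reich–Salinas theorem in two ways. First, Theorem 4.4 turns it into a characterization. An order using each index infinitely often works in all uniformly convex spaces if and only if it is eventually periodic after immediate repetitions are deleted. Every other order fails, even without errors, in a uniformly convex and uniformly smooth space. This space depends on the order and may be taken arbitrarily close to $\ell^2$. In particular, Sakai's theorem does not extend to uniformly convex spaces.

Second, Theorem 5.4 shows that every quasi-periodic order works if $E$ or $E^*$ embeds isometrically in $L^p$ for some $p\in(1,\infty)$ which is not an even integer. This covers all the spaces $L^q$, $1<q<\infty$. The theorem also allows convex combinations with varying weights, provided each index receives a weight bounded away from zero at bounded intervals.

Section 2 contains definitions and background, and Section 3 reduces inexact orbits to exact ones. Section 4 treats general uniformly convex spaces, and Section 5 treats Lebesgue spaces.

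## 2. Preliminaries

Throughout, $m\ge2$, projections are linear, and complex spaces are regarded as real ones.

**2.1. Banach spaces.** We use two results of R. E. Bruck and S. Reich [6, Theorems 2.1 and 2.2]. If $P_1,\dots,P_l$ are norm-one projections on a uniformly convex space, then

$$(P_l\cdots P_1)^nx\ \text{ converges strongly to a common fixed point of }P_1,\dots,P_l \tag{2.1}$$

for each $x$. If the space is also smooth, then (2.1) holds for sunny nonexpansive retractions of a symmetric, closed and convex set onto symmetric, closed and convex subsets.

A norm is uniformly smooth if and only if its dual norm is uniformly convex, and vice versa. For $1<p<\infty$, put

$$J(t)=|t|^{p-1}\operatorname{sgn}t,\qquad M(t)=|t|^{p/2}\operatorname{sgn}t.$$

The Mazur map $x\mapsto M(x)$ from $L^p$ onto $L^2$ and its inverse are uniformly continuous on bounded sets [4, Section 9.1]. Moreover,

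$$|s|^p-|t|^p-pJ(t)(s-t)\asymp (M(s)-M(t))^2, \tag{2.2}$$

with constants depending only on $p$. Indeed, by homogeneity it suffices to consider $t=1$. Both sides are then positive for $s\neq1$, vanish to exactly second order at $s=1$, and grow like $|s|^p$.

**2.2. Controls and words.** A *control* is a sequence $r=(r_n)_{n\ge1}$ in $\{1,\dots,m\}$ which takes each value infinitely often. It is *quasi-periodic* if, for some $L$, any $L$ consecutive terms include all $m$ values.

A finite word or a control is *reduced* if adjacent terms are always distinct. Deleting each term that equals its predecessor gives the *reduction* of $r$. We call $r$ *essentially periodic* if its reduction is eventually periodic.

**Lemma 2.1.** *Suppose $r$ is not eventually periodic and let $q\in\mathbb N$. Then some word of length $q!+1$ occurs in $r$ infinitely often, with any two of its starting positions more than $q$ apart.*

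*Proof.* We have $r_n\ne r_{n+q!}$ for infinitely many $n$. Hence some word of length $q!+1$ with distinct first and last letters occurs infinitely often. If two occurrences started at distance $d\le q$, the word would have period $d$. Since $d$ divides $q!$, its first and last letters would agree. □

## 3. Exact and inexact orbits

We need the following version of the stability principle of [7].

**Proposition 3.1.** *Let $S\subset C$ be closed subsets of a Banach space with $0\in C$, and let $T_n:C\to C$ be nonexpansive maps fixing $0$. Suppose that, for all $k\in\mathbb N$ and $x\in C$, the sequence $(T_n\cdots T_kx)_{n\ge k}$ converges strongly to a point of $S$. If $(x_n)_{n\ge0}\subset C$ satisfies*

$$\|x_n-T_nx_{n-1}\|\le\gamma_n\|x_{n-1}\|,\qquad\sum_n\gamma_n<\infty,$$

*then $(x_n)$ converges strongly to a point of $S$.*

*Proof.* Since $\|x_n\|\le\|x_0\|\prod_j(1+\gamma_j)$, the numbers $e_k=\sum_{n>k}\gamma_n\|x_{n-1}\|$ tend to zero. By induction, $\|x_n-T_n\cdots T_{k+1}x_k\|\le e_k$ for $n>k$. So there are points $z_k\in S$ with $\limsup_n\|x_n-z_k\|\le e_k$. Thus $(x_n)$ is a Cauchy sequence, and its limit lies in $S$. □

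## 4. Uniformly convex spaces

Essentially periodic controls are handled by (2.1) and Proposition 3.1. For every other control we have to construct a space and a divergent orbit. We do this in three steps.

**4.1. Invariant norms.** Let $P_1,\dots,P_m$ be bounded projections on a Hilbert space $(X,|\cdot|)$. An equivalent norm $N$ is *invariant* if $N(P_ix)\le N(x)$ for all $i$ and $x$. The invariant norms form a complete metric space $\mathcal N$ under the distance $\sup_{x\ne0}|\log(N_1(x)/N_2(x))|$. In this section $W$ denotes a finite, possibly empty, product of the $P_i$.

The category argument below adapts that of Fabian, Zajíček and Zizler [10] to invariant norms.

**Lemma 4.1.** *Suppose that some $N\in\mathcal N$ satisfies $N\le|\cdot|$ and the following condition:*

(C) *if $i\ne j$, $y_n\in P_iX$, $N(y_n)=1$ and $N(P_jy_n)\to1$, then $|y_n|\to1$ and $|y_n-P_jy_n|\to0$.*

*Then the norms which are both uniformly convex and uniformly smooth are dense in $\mathcal N$.*

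*Proof. Step 1.* Using only (C), we show that the uniformly convex norms contain a dense $G_\delta$ subset of $\mathcal N$. For $0<\tau\le1$, set

$$G_\tau(x)=\max_j\Big[N(P_jx)^2+\tau\big(|P_jx|^2+|x-P_jx|^2\big)\Big],\qquad f_\tau(x)=\sup_WG_\tau(Wx).$$

Then $\sqrt{f_\tau}\in\mathcal N$, and $f_\tau\le C|\cdot|^2$ with $C$ independent of $\tau$. We claim that

$$G_\tau(x)\le f_\tau(x)\le G_\tau(x)+\tau\eta(\tau)|x|^2,\qquad\text{where }\lim_{\tau\to0}\eta(\tau)=0. \tag{4.1}$$

Otherwise there are $\eta>0$, $\tau_n\to0$, vectors $x_n$ with $|x_n|=1$, and nonempty products $W_n$ such that $G_{\tau_n}(W_nx_n)>G_{\tau_n}(x_n)+\eta\tau_n$. Passing to a subsequence, we may assume that the first factor applied in $W_n$ is a fixed $P_i$, and that the maximum on the left is attained at a fixed $j$. With $y_n=P_ix_n$ and $z_n=W_nx_n=W_ny_n$, we obtain

$$0\le N(y_n)^2-N(P_jz_n)^2<\tau_n\big(|P_jz_n|^2+|z_n-P_jz_n|^2-|y_n|^2-\eta\big). \tag{4.2}$$

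The last bracket is therefore positive, and it is bounded. It follows that $(y_n)$ is bounded away from zero and that $N(y_n)-N(P_jz_n)\to0$. Also, the indices in the product $P_jW_n$ are not all equal, since otherwise $P_jz_n=z_n=y_n$.

We now apply (C), after normalizing and passing to a further subsequence, at the first and at the last change of index in $P_jW_n$. The first change gives $|y_n|-N(y_n)\to0$. Let $v_n$ be the point of the orbit just before the last change. Then $P_jv_n=P_jz_n$ and $z_n\in\{v_n,P_jv_n\}$, while (C) gives $|v_n|-N(v_n)\to0$ and $v_n-P_jv_n\to0$. Consequently, $|P_jz_n|-|y_n|\to0$ and $z_n-P_jz_n\to0$. So the bracket in (4.2) tends to $-\eta$. This contradiction proves (4.1).

Choose an index at which the maximum $G_\tau(x)$ is attained. Convexity and the parallelogram law give $G_\tau(x+y)+G_\tau(x-y)\ge2G_\tau(x)+\tau|y|^2$. Hence

$$f_\tau(x+y)+f_\tau(x-y)-2f_\tau(x)\ge\tau\big(|y|^2-2\eta(\tau)|x|^2\big). \tag{4.3}$$

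Let $\mathcal U_l$ be the open set of those $a\in\mathcal N$ for which

$$\inf\{a(x+y)^2+a(x-y)^2-2a(x)^2:\ |x|\le1,\ 1/l\le|y|\le1\}>0.$$

Given $l$, fix $\tau$ with $2\eta(\tau)<l^{-2}$. By (4.3), $(a^2+tf_\tau)^{1/2}\in\mathcal U_l$ for all $a\in\mathcal N$ and $t>0$. So $\mathcal U_l$ is dense. Every norm in $\bigcap_l\mathcal U_l$ is uniformly convex, and Baire's theorem completes this step.

*Step 2.* Identify $X^*$ with $X$. We verify (C) for the adjoints $P_i^*$ and the dual norm $N^*\ge|\cdot|$.

Let $i\ne j$, $y_n^*\in P_i^*X$, $N^*(y_n^*)=1$ and $N^*(P_j^*y_n^*)\to1$. There are $y_n\in P_jX$ with $N(y_n)=1$ and $\langle y_n,y_n^*\rangle\to1$. Since $\langle P_iy_n,y_n^*\rangle=\langle y_n,y_n^*\rangle$, we have $N(P_iy_n)\to1$. So $|y_n|\to1$ by (C).

Both $y_n^*$ and $P_j^*y_n^*$ have Hilbert norm at most one, and their inner products with $y_n$ tend to one. Hence their distances from $y_n$ tend to zero. Thus $|y_n^*|\to1$ and $|y_n^*-P_j^*y_n^*|\to0$, as required.

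The map $a\mapsto a^*$ is an isometry of $\mathcal N$ onto the space of norms invariant under the adjoints. By Step 1 for the adjoints, the uniformly smooth norms also contain a dense $G_\delta$ subset of $\mathcal N$. The intersection of the two $G_\delta$ sets is dense. □

**4.2. Projections acting on functions of words.** Fix $0<\rho\le1/6$. Let $H=\bigoplus_{k\ge1}H_k$ be a Hilbert sum of nonzero separable Hilbert spaces, and let $D(u_k)=(d_ku_k)$, where $0<d_k<1$. For $u=(u_k)\in H$, put

$$\|u\|_\pm^2=\sum_k4^{\pm k}\|u_k\|^2\in[0,\infty].$$

Let $\mathcal W$ be the set of finite reduced words, including the empty word $\emptyset$. We write $l(w)$ for the length of $w$, $w'$ for $w$ with its last letter removed, and $[i]$ for the set of words in $\mathcal W$ beginning with $i$.

Suppose we are given linear operators $B(w)$ on $H$, $w\in\mathcal W$, with $B(\emptyset)=I$. Assume that for $w\ne\emptyset$ and $u\in H$,

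$$\|B(w)u\|\le\|Du\|,\qquad\|B(w)u\|_+\le2\|u\|_+, \tag{4.4}$$

$$\|(B(w)-B(w'))u\|_+\le b(w)\|u\|_-,\qquad\text{where }\sum_{w\ne\emptyset}\rho^{-2l(w)}b(w)^2\le\rho^2. \tag{4.5}$$

For $F:\mathcal W\to H$, define

$$\sigma(F)^2=\sum_{w\ne\emptyset}\rho^{-2l(w)}\|F(w)-F(w')\|_+^2,\qquad\|F\|_0^2=\|F(\emptyset)\|^2+\sigma(F)^2.$$

The functions with $\|F\|_0<\infty$ form a separable, infinite-dimensional Hilbert space $X$. Set

$$(P_iF)(w)=\begin{cases}F(w),&w\in[i],\\ B(iw)F(iw),&w\notin[i].\end{cases} \tag{4.6}$$

**Proposition 4.2.** *The $P_i$ are nonzero bounded projections on $X$, and $P_iX\cap P_jX=\{0\}$ for $i\ne j$. They admit a uniformly convex and uniformly smooth invariant norm lying between $\|\cdot\|_0$ and $(1+13\rho)\|\cdot\|_0$.*

*Proof. Step 1: boundedness.* Write $\sigma^2=\sigma_i^2+\hat\sigma_i^2$, where $\sigma_i^2$ collects the terms with $w\in[i]$ and $l(w)\ge2$. Then $\sigma_j\le\hat\sigma_i$ for $j\ne i$. Telescoping and the Cauchy–Schwarz inequality yield

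$$\begin{aligned}\|F(w)-F(\emptyset)\|_+&\le2\rho\,\sigma(F)&&(w\in\mathcal W),\\ \|F(v)-F(w)\|_+&\le\sigma_i(F)&&(v,w\in[i]).\end{aligned} \tag{4.7}$$

For nonempty $w\notin[i]$, the increment $(P_iF)(w)-(P_iF)(w')$ equals

$$B(iw)\big(F(iw)-F(iw')\big)+\big(B(iw)-B(iw')\big)F(iw').$$

For $w=i$, it equals $(I-B(i))F(i)$. By (4.4) and (4.5), $\hat\sigma_i(P_iF)\le2\rho\sigma_i(F)+\rho\sup_{v\in[i]}\|F(v)\|_-$. Together with (4.7), this gives an estimate of the kind familiar for transfer operators:

$$\sigma_i(P_iF)=\sigma_i(F),\qquad\hat\sigma_i(P_iF)\le3\rho\,\sigma_i(F)+\rho\|F(v)\|_-\quad\text{for every }v\in[i]. \tag{4.8}$$

Also, $P_i$ does not increase $\sup_w\|F(w)\|$. Hence $P_i$ is bounded. It is a nonzero projection because $P_iF$ depends only on the restriction of $F$ to $[i]$ and agrees with $F$ there.

Let $\|F\|_0=1$. For every product $W$ we have $\sup_w\|(WF)(w)\|\le\|F(\emptyset)\|+2\rho\le2$. By induction, (4.8) shows that $\sigma_j(WF)\le\max\{\sigma(F),5\rho\}\le1$ for all $j$, and that $\hat\sigma_i(WF)\le5\rho$ if $P_i$ is the last factor applied. So $\sigma(WF)\le\sigma(F)+10\rho$. Therefore, for all $F\in X$,

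$$\|F\|_0\le\sup_W\|WF\|_0\le(1+12\rho)\|F\|_0. \tag{4.9}$$

*Step 2: an auxiliary invariant norm.* Put $\lambda_n=\min_{k\le n}(1-d_k^2)$ and

$$\varphi(t)=\sum_{n\ge1}2^{-n}\lambda_n\max\{t^2-4^{-n},0\},\qquad t\ge0.$$

This function is continuous, convex, strictly increasing and unbounded, and $0\le\varphi(t)\le t^2$. If $\|u\|\le1$, then $\|u\|_-^2-4^{-n}\le\sum_{k\le n}\|u_k\|^2$, and so

$$\varphi(\|u\|_-)\le\|u\|^2-\|Du\|^2. \tag{4.10}$$

For $w\in[i]$, let $Q(F,w)=\|F(w)\|^2+\varphi(\sigma_i(F))$, and let $Q(F)=\sup_{w\ne\emptyset}Q(F,w)$.

Suppose that $F\in P_iX$, that $w\in[j]$ with $j\ne i$, and that $u=F(iw)$ satisfies $\|u\|\le1$. Then $\|F(w)\|\le\|Du\|$, and $\sigma_j(F)\le\frac12\sigma_i(F)+\frac12\|u\|_-$ by (4.8). The convexity of $\varphi$ and (4.10) give

$$Q(F,w)\le Q(F,iw)-\tfrac12\varphi(\sigma_i(F))-\tfrac12\varphi(\|F(iw)\|_-). \tag{4.11}$$

Applying this to $P_iF$, we see that for any $F\in X$ with $Q(F)\le1$,

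$$Q(P_iF)=\sup_{w\in[i]}Q(F,w)\le1. \tag{4.12}$$

Introduce the equivalent Hilbert norm

$$|F|^2=\|F(\emptyset)\|^2+\|F(\emptyset)\|_-^2+3\sigma(F)^2.$$

By (4.7) and the inequality $2\langle u,v\rangle\le\|u\|_-^2+\|v\|_+^2$, we have $Q(F)\le|F|^2$. The even convex function $Q$ is therefore Lipschitz on bounded sets.

By (4.8), $\kappa=\sup\{|P_iF|:Q(F)\le1,\ 1\le i\le m\}$ is finite. Let $N$ be the norm with closed unit ball

$$\{F:\ Q(F)\le1,\ |F|\le\kappa+1\}.$$

Then $N$ is an equivalent norm, $N\le|\cdot|$, and $N$ is invariant by (4.12).

*Step 3: condition* (C). Let $F_n\in P_iX$, $N(F_n)=1$ and $N(P_jF_n)\to1$, where $j\ne i$. Then $Q(P_jF_n)\to1$. Indeed, otherwise the bound $|P_jF_n|\le\kappa$ and the Lipschitz property of $Q$ would give $t>1$ with $N(tP_jF_n)\le1$ along a subsequence.

By (4.12), there are $w_n\in[j]$ with $Q(F_n,w_n)\to1$. Since $Q(F_n,iw_n)\le1$, inequality (4.11) forces $\sigma_i(F_n)\to0$ and $\|F_n(iw_n)\|_-\to0$. Now (4.7) and (4.8) give

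$$\sigma(F_n)\to0,\qquad\sup_w\|F_n(w)\|_-\to0,\qquad\|F_n(\emptyset)\|\to1. \tag{4.13}$$

Thus $|F_n|\to1$. By (4.8), we also have $\sigma(P_jF_n)\to0$. As $F_n-P_jF_n$ vanishes at the word $j$, it tends to zero in $X$ by (4.7). This proves (C).

No constant sequence satisfies (4.13), so $P_iX\cap P_jX=\{0\}$. Finally, we use Lemma 4.1 to approximate the invariant norm in the middle of (4.9), and rescale. □

**4.3. An orbit which stays away from zero.** As in the Hilbert space examples [13, 17], we move a vector through a sequence of orthogonal directions with little loss of norm. Here, however, the control is prescribed. The motion is triggered by the words of Lemma 2.1.

**Proposition 4.3.** *Let $r$ be a reduced control which is not eventually periodic, and let $0<\rho\le1/6$. Then $H$, $D$ and $B$ can be chosen so that (4.4) and (4.5) hold and, for some $F\in X$,*

$$\inf_n\|P_{r_n}\cdots P_{r_1}F\|_0>0.$$

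*Proof. Step 1: the operators.* Put $\varepsilon_k=4^{-k}\rho^2/(4m)$. Let $H_k$ be the complex space $L^2(-\varepsilon_k,\varepsilon_k)$, regarded as a real Hilbert space. Let $U$ be the orthogonal operator on $H$ which acts on each $H_k$ as multiplication by $e^{\mathrm i\xi}$.

Choose smooth, compactly supported unit vectors $g_k\in H_k$. The sequence

$$c_k(h)=\langle U^hg_k,g_k\rangle=\int\cos(h\xi)|g_k(\xi)|^2\,d\xi,\qquad h\in\mathbb Z,$$

is absolutely summable. Choose positive integers $q_1<q_2<\cdots$ such that

$$\sum_{|h|>q_k}\big(|c_k(h)|+|c_{k+1}(h)|\big)\le2^{-k-3}. \tag{4.14}$$

Let $w_k$ be the word given by Lemma 2.1 for $q=q_k$, and let $O_k$ be the infinite set of its starting positions in $r$. These words have distinct lengths, each at least two.

Choose $n_k\in\mathbb N$ so large that $\theta_k=\pi/(2n_k)$ satisfies

$$2\cdot4^{k+2}\theta_k\le2^{-k}\rho^{\,l(w_k)+1}. \tag{4.15}$$

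Next choose sets $\Lambda_k\subset O_k$ with exactly $n_k$ elements such that $\max\Lambda_k<\min\Lambda_{k+1}$. Finally, choose $d_k\in(0,1)$ with

$$1-d_k\le\varepsilon_k,\qquad\sum_k(1-d_k)\max\Lambda_k\le\tfrac14. \tag{4.16}$$

Define skew-adjoint operators by

$$R_{k,t}u=\langle u,U^tg_k\rangle U^tg_{k+1}-\langle u,U^tg_{k+1}\rangle U^tg_k,\qquad R_k=\sum_{t\in\Lambda_k}R_{k,t}.$$

By (4.14), the Gram matrices of $(U^tg_k)_{t\in\Lambda_k}$ and $(U^tg_{k+1})_{t\in\Lambda_k}$ have norm at most $2$. Hence $\|R_k\|\le4$. Since $R_k$ acts within $H_k\oplus H_{k+1}$ and vanishes on the other summands,

$$\|R_ku\|_\pm\le8\|u\|_\pm,\qquad\|R_ku\|_+\le4^{k+2}\|u\|_-.$$

For $w\ne\emptyset$, put

$$K(w)=\sum_{k:\ w\text{ begins with }w_k}\theta_kR_k,\qquad B(w)=Ue^{K(w)}D.$$

The operator $e^{K(w)}$ is orthogonal. Since $8\sum_k\theta_k\le1/2$, we have $\|e^{sK(w)}u\|_\pm\le e^{s/2}\|u\|_\pm$ for $s\ge0$. This proves (4.4).

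We turn to (4.5). For a one-letter word, $B(w)=UD$, and we may take $b(w)=\sup_k2\cdot4^k\varepsilon_k=\rho^2/(2m)$. For a longer word, $B(w)=B(w')$ unless $w=w_k$ for some $k$. In that case $K(w)-K(w')=\theta_kR_k$, and the identity

$$e^K-e^Z=\int_0^1e^{(1-s)K}(K-Z)e^{sZ}\,ds \tag{4.17}$$

allows us to take $b(w_k)=2\cdot4^{k+2}\theta_k$. By (4.15), the sum in (4.5) is at most $\rho^2/(4m)+\rho^2/3\le\rho^2$.

*Step 2: a model orbit.* Let $Z_n=\theta_kR_{k,n}$ if $n\in\Lambda_k$, and let $Z_n=0$ if $n$ belongs to no $\Lambda_k$. Define

$$y_1=Ug_1,\qquad y_{n+1}=Ue^{Z_n}y_n.$$

The vector $U^{-n}y_n$ changes only at times belonging to some $\Lambda_k$. At each such time it is rotated through the angle $\theta_k$ in the plane of $g_k$ and $g_{k+1}$. The times in $\Lambda_k$ therefore carry it from $g_k$ to $g_{k+1}$.

Thus $y_n$ is a unit vector of $V_n=\operatorname{span}\{U^ng_k:k\ge1\}$, and its component in $H_k$ vanishes for $n>\max\Lambda_k$. By (4.16),

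$$\sum_n\|y_n-Dy_n\|\le\tfrac14. \tag{4.18}$$

*Step 3: the actual orbit.* As $l\to\infty$, the operators $K(r_n\dots r_l)$ converge in norm to the skew-adjoint operator $K_n=\sum_{k:\,n\in O_k}\theta_kR_k$. We have

$$K_n-Z_n=\sum_{k:\,n\in O_k}\theta_k\sum_{t\in\Lambda_k\setminus\{n\}}R_{k,t}.$$

Each $e^{sZ_n}y_n$ is a unit vector of $V_n$, and $\|R_{k,t}z\|\le|c_k(n-t)|+|c_{k+1}(n-t)|$ for every unit vector $z\in V_n$. Distinct elements of $O_k$ are more than $q_k$ apart. So (4.17) and (4.14) give

$$\begin{aligned}\sum_n\|(e^{K_n}-e^{Z_n})y_n\|&\le\sum_k\theta_k\sum_{t\in\Lambda_k}\sum_{n\in O_k\setminus\{t\}}\big(|c_k(n-t)|+|c_{k+1}(n-t)|\big)\\&\le\frac\pi2\sum_k2^{-k-3}<\frac14.\end{aligned} \tag{4.19}$$

Let $v_1=y_1$ and $v_{n+1}=Ue^{K_n}Dv_n$. Then

$$\|v_{n+1}-y_{n+1}\|\le\|v_n-y_n\|+\|Dy_n-y_n\|+\|(e^{K_n}-e^{Z_n})y_n\|.$$

By (4.18) and (4.19), $\|v_n\|\ge1/2$ for all $n$.

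Take the constant function $F\equiv y_1$ and put $F_n=P_{r_n}\cdots P_{r_1}F$. Since $r$ is reduced, (4.6) gives, for $l>n$,

$$F_n(r_{n+1}\dots r_l)=B(r_n\dots r_l)\cdots B(r_1\dots r_l)\,y_1.$$

The right-hand side tends to $v_{n+1}$ as $l\to\infty$. By (4.7), $2\|F_n\|_0\ge\sup_w\|F_n(w)\|\ge1/2$. □

**4.4. The characterization.**

**Theorem 4.4.** *Let $r$ be a control and let $\varepsilon>0$. The following statements are equivalent.*

(i) *The control $r$ is essentially periodic.*

(ii) *For every uniformly convex Banach space $E$, all norm-one projections $P_k$ of $E$ onto subspaces $S_k$, all maps $A_n^{(k)}$ satisfying (1.1), and every $x\in E$, the sequence $A_n^{(r_n)}\cdots A_1^{(r_1)}x$ converges strongly to a point of $S_1\cap\dots\cap S_m$.*

(iii) *For every uniformly convex and uniformly smooth space $E$ whose Banach–Mazur distance from $\ell^2$ is at most $1+\varepsilon$, all norm-one projections $P_k$ on $E$, and every $x\in E$, the sequence $P_{r_n}\cdots P_{r_1}x$ converges strongly.*

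*Proof.* (i)⇒(ii). Consider an exact orbit starting at any time. Since $P_k^2=P_k$, we may delete immediate repetitions. After finitely many steps the orbit then follows a periodic control, and each period contains every index.

Apply (2.1) to the list of projections in one period. A subsequence of the orbit converges to a point $z\in S$. The distance to $z$ does not increase along the orbit, so the whole orbit converges to $z$. Now use Proposition 3.1 with $T_n=P_{r_n}$.

(ii)⇒(iii). Take $A_n^{(k)}=P_k$.

(iii)⇒(i). Suppose (i) fails. Replacing $r$ by its reduction does not affect the convergence of exact orbits. Choose $\rho\le\min\{1/6,\varepsilon/13\}$, apply Proposition 4.3, and equip $X$ with the norm of Proposition 4.2.

The resulting orbit visits each closed subspace $P_kX$ infinitely often. A strong limit would thus belong to $\bigcap_kP_kX=\{0\}$. But the orbit is bounded away from zero, so (iii) fails. □

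**Remark 4.5.** Concatenate the blocks $123$ and $132$ in any pattern which is not eventually periodic. The resulting control is quasi-periodic but not essentially periodic. So Sakai's theorem fails for three norm-one projections in a suitable uniformly convex and uniformly smooth space. The blocks $132$ may be as sparse as we please.

**Remark 4.6.** The essentially periodic controls are also exactly those for which the nonlinear result [19, Theorem 4.4] remains true. That result concerns sunny nonexpansive retractions in the symmetric setting of Section 2.1. The proof of (i)⇒(ii) applies to them unchanged, and norm-one projections are retractions of this kind.

## 5. Lebesgue spaces

Let $\mathcal L$ be the class of Banach spaces $E$ such that $E$ or $E^*$ is linearly isometric to a subspace of a real space $L^p(\mu)$, where $1<p<\infty$ and $p$ is not an even integer. All these spaces are uniformly convex.

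Hilbert spaces embed in $L^p$ spaces by means of Gaussian variables, and hence a complex $L^p$ space embeds in a real one. So $\mathcal L$ contains all closed subspaces of real or complex $L^q$ for $q\in(1,\infty)\setminus\{4,6,\dots\}$. By duality it also contains $L^4,L^6,\dots$.

Given norm-one projections $P_k$ of $E$ onto $S_k$, we consider the operators

$$T_n=\sum_{k=1}^ma_{n,k}P_k,\qquad a_{n,k}\ge0,\quad\sum_{k=1}^ma_{n,k}=1.$$

Fix $L\in\mathbb N$ and $0<\alpha\le1$. A finite or infinite sequence of weights is *$(L,\alpha)$-admissible* if, for each $k$, any $L$ consecutive values of $n$ include one with $a_{n,k}\ge\alpha$.

For ordinary conditional expectations on a probability space, quasi-periodic convergence follows from Sakai's theorem by interpolation. General norm-one projections need not be contractions on $L^2$. We shall instead construct a substitute for the squared Hilbert distance.

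Until Theorem 5.4, $E$ is a closed subspace of real $L^p(\mu)$, $p\in(1,\infty)$ is not an even integer, and $C$ denotes constants depending only on $p$.

Let $P$ be a norm-one projection on $E$, $x\in E$ and $z\in PE$. The function $t\mapsto\|z+t(x-Px)\|^p$ has a minimum at zero. Hence

$$\int(x-Px)J(z)\,d\mu=0. \tag{5.1}$$

We first strengthen this relation. The exclusion of even exponents plays the same role here as in the Plotkin–Rudin equimeasurability theorem [20]. Related structural results for contractive projections appear in [11].

**Lemma 5.1.** *For $x\in E$, $z\in PE$ and real $g\in C_c^\infty(\mathbb R)$,*

$$\int_{\{z\ne0\}}(x-Px)\,J(z)\,g'(Px/z)\,d\mu=0.$$

*Proof.* We construct a function $\nu$ such that

$$\int(1+|\beta|)^{p-1}|\nu(\beta)|\,d\beta<\infty,\qquad\int\nu=0,\qquad J*\nu=g'. \tag{5.2}$$

The tempered distribution $J$ is odd and homogeneous of degree $p-1$. So its Fourier transform equals $c|\xi|^{-p}\operatorname{sgn}\xi$ away from the origin. Here $c\ne0$, because otherwise $J$ would be a polynomial and $p$ would be even.

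Choose $\eta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\sum_{j\in\mathbb Z}\eta(2^{-j}\xi)=1$ for $\xi\ne0$. Define Schwartz functions by

$$\hat g_j(\xi)=\eta(2^{-j}\xi)\hat g(\xi),\qquad\hat\nu_j(\xi)=\mathrm ic^{-1}|\xi|^{p+1}\hat g_j(\xi).$$

Then $J*\nu_j=g_j'$ and $\int\nu_j=0$.

We have $\nu_j(\beta)=2^{j(p+2)}h_j(2^j\beta)$, where $\hat h_j(\xi)=\mathrm ic^{-1}|\xi|^{p+1}\eta(\xi)\hat g(2^j\xi)$. Every Schwartz seminorm of $h_j$ is bounded for $j\le0$ and decays faster than any power of $2^{-j}$ as $j\to+\infty$. Consequently,

$$\int(1+|\beta|)^{p-1}|\nu_j(\beta)|\,d\beta=O(4^{-|j|}).$$

Since $\sum_jg_j'=g'$ uniformly, $\nu=\sum_j\nu_j$ satisfies (5.2).

It follows that $\int J(s-\beta t)\nu(\beta)\,d\beta$ equals $J(t)g'(s/t)$ for $t\ne0$, and equals zero for $t=0$. Replace $z$ by $Px-\beta z$ in (5.1) and integrate against $\nu(\beta)$. Fubini's theorem applies by (5.2) and Hölder's inequality, and it gives the assertion. □

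Fix $\chi\in C_c^\infty(\mathbb R)$ supported in $(0,\infty)$, with $0\le\chi\le1$ and $\chi(1)=1$. Put $\psi(s,t)=M(s)M(t)\chi(s/t)$ for $t\ne0$, and $\psi(s,0)=0$. For $x,y\in E$, define

$$d(x,y)=\|M(x)-M(y)\|_{L^2},\qquad\delta(y)=\max_k\inf_{z\in S_k}d(y,z),$$

$$\Phi(x,y)=\|x\|^p+\|y\|^p-2\int\psi(x,y)\,d\mu.$$

Considering separately the sets where $xy\ge0$ and $xy<0$, we see that

$$\Phi(y,y)=0,\qquad\Phi(x,y)\ge\tfrac12d(x,y)^2. \tag{5.3}$$

**Lemma 5.2.** *Let $T=\sum_ka_kP_k$ be a convex combination, let $x,y\in E$, and put $\ell=\|x\|^p-\|Tx\|^p$. Then*

$$d(x,Tx)^2+\sum_ka_kd(x,P_kx)^2\le C\ell, \tag{5.4}$$

$$|\Phi(Tx,y)-\Phi(x,y)|\le C\big(\ell+\sqrt\ell\,\delta(y)\big). \tag{5.5}$$

*Proof.* Write $\ell=\ell'+\ell''$, where, by (2.2) and (5.1),

$$\ell'=\sum_ka_k(\|x\|^p-\|P_kx\|^p)\asymp\sum_ka_kd(x,P_kx)^2,$$

$$\ell''=\sum_ka_k\|P_kx\|^p-\|Tx\|^p\asymp\sum_ka_kd(P_kx,Tx)^2.$$

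In the second line the linear terms of (2.2) cancel on averaging. The triangle inequality now gives (5.4).

For $t\neq0$ we have $\psi(s,t)=|t|^pg(s/t)$, where $g=M\chi$ is smooth with compact support in $(0,\infty)$. Thus $\partial_s\psi=J(t)g'(s/t)$, and $|\partial_s^2\psi|\le C|s|^{p-2}$ for $s\ne0$. Hence, for a suitable $C$,

$$s\mapsto C|s|^p\pm\psi(s,t)\quad\text{are convex for every }t. \tag{5.6}$$

Let $z\in S_k$. Take $t=z$ in (5.6), apply the tangent line inequalities at $s=P_kx$, and integrate. The linear terms vanish by (5.1) and Lemma 5.1. We obtain

$$|\Phi(x,z)-\Phi(P_kx,z)|\le C(\|x\|^p-\|P_kx\|^p). \tag{5.7}$$

As a function of $(M(s),M(t))$, $\psi$ is homogeneous of degree two. It is also smooth away from the origin, since it vanishes in a conical neighborhood of both axes. So its gradient in these variables is Lipschitz. By the Cauchy–Schwarz inequality,

$$|\Phi(x,y)-\Phi(P_kx,y)-\Phi(x,z)+\Phi(P_kx,z)|\le C\,d(x,P_kx)\,d(y,z).$$

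Combine this with (5.7), take the infimum over $z\in S_k$, and average over $k$. This gives

$$\Big|\Phi(x,y)-\sum_ka_k\Phi(P_kx,y)\Big|\le C\big(\ell'+\sqrt{\ell'}\,\delta(y)\big).$$

Finally, (5.6) and Jensen's inequality give $\big|\sum_ka_k\Phi(P_kx,y)-\Phi(Tx,y)\big|\le C\ell''$. This proves (5.5). □

The next result is an $L^p$ counterpart of Sakai's inequality. The choice of a reference point where the orbit moves little is in the spirit of [21].

**Proposition 5.3.** *Let $T_1,\dots,T_n$ have $(L,\alpha)$-admissible weights, let $x_0\in E$, and put $x_j=T_jx_{j-1}$. Then*

$$d(x_0,x_n)^2\le CL\alpha^{-1/2}\big(\|x_0\|^p-\|x_n\|^p\big).$$

*Proof.* Put $\ell_j=\|x_{j-1}\|^p-\|x_j\|^p$ and $\ell=\sum_{j=1}^n\ell_j$. If $n<L$, then (5.4) gives $d(x_0,x_n)^2\le CL\ell$.

If $n\ge L$, then $\{1,\dots,n\}$ contains at least $n/(2L)$ disjoint blocks of $L$ consecutive integers. On one of them, say $\{h+1,\dots,h+L\}$, the sum of the $\ell_j$ is at most $2L\ell/n$. Set $y=x_h$.

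For each $k$, this block contains an index $j$ with $a_{j,k}\ge\alpha$. Estimating $d(y,P_kx_{j-1})$ by the triangle inequality and (5.4), we get

$$\delta(y)\le C\alpha^{-1/2}\sum_{j=h+1}^{h+L}\sqrt{\ell_j}\le CL\alpha^{-1/2}\sqrt{\ell/n}.$$

Since $\Phi(x_h,y)=0$, summing (5.5) backwards and forwards from $h$ yields

$$\Phi(x_0,y)+\Phi(x_n,y)\le C\big(\ell+\sqrt{n\ell}\,\delta(y)\big)\le CL\alpha^{-1/2}\ell.$$

The assertion follows from (5.3). □

**Theorem 5.4.** *Suppose $E\in\mathcal L$; for example, $E=L^q(\mu)$ with $1<q<\infty$. Let $P_k$ be norm-one projections of $E$ onto subspaces $S_k$, $1\le k\le m$, and let the maps $A_n^{(k)}$ satisfy (1.1). If the weights $(a_{n,k})$ are $(L,\alpha)$-admissible, then for each $x\in E$ there is a point $\bar x\in S_1\cap\dots\cap S_m$ such that*

$$\lim_{n\to\infty}\Big\|\Big(\sum_{k=1}^ma_{n,k}A_n^{(k)}\Big)\cdots\Big(\sum_{k=1}^ma_{1,k}A_1^{(k)}\Big)x-\bar x\Big\|=0.$$

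*In particular, $A_n^{(r_n)}\cdots A_1^{(r_1)}x$ converges strongly to a point of this intersection for every quasi-periodic control $r$.*

*Proof.* We claim that, whenever the $W_j$ are finite products with $(L,\alpha)$-admissible weights,

$$\|y_j\|=1,\quad\|W_jy_j\|\to1\qquad\Longrightarrow\qquad\|y_j-W_jy_j\|\to0. \tag{5.8}$$

If $E$ itself embeds in $L^p$ with $p$ not even, this follows from Proposition 5.3 and the uniform continuity of the inverse Mazur map.

Suppose instead that $E^*$ embeds. Choose unit functionals $f_j$ with $f_j(W_jy_j)=\|W_jy_j\|$. Then $\|W_j^*f_j\|\to1$. Reversing a finite sequence of weights preserves admissibility. So the first case, applied to the projections $P_k^*$, gives $\|f_j-W_j^*f_j\|\to0$. Hence $f_j(y_j+W_jy_j)\to2$, and (5.8) follows from the uniform convexity of $E$.

Now let $x_n=T_nx_{n-1}$ be an exact orbit starting at any time. Its norms are nonincreasing. If they tend to zero, the orbit converges. Otherwise $\|x_l\|/\|x_n\|\to1$ as $l>n\to\infty$, and (5.8) shows that the orbit is a Cauchy sequence. Denote its limit by $z$.

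Fix $k$. Along a subsequence, the weights $(a_{n,i})_i$ converge to weights $(a_i)_i$ with $a_k\ge\alpha$. Then $z=\sum_ia_iP_iz$. Since $\|P_iz\|\le\|z\|$ for all $i$ and $E$ is strictly convex, $P_kz=z$. Thus $z\in S$.

Finally, (1.1) gives $\big\|\sum_ka_{n,k}A_n^{(k)}y-T_ny\big\|\le\gamma_n\|y\|$ for all $y\in E$. So Proposition 3.1 applies. For the last assertion, take $a_{n,r_n}=1$. □

For spaces in $\mathcal L$, Theorem 5.4 contains both [19, Theorem 4.1] and its counterpart for constant weights [19, Theorem 4.2]. We do not know whether it holds in every closed subspace of $L^p$ when $p\in\{4,6,\dots\}$.
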